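# Parallel hybrid methods with unknown asymptotic constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel hybrid method of Anh and Hieu for asymptotically quasi $\phi$-nonexpansive mappings has to be given the sequence $k_n\to1$ from the definition of the mappings. We determine when this information is needed. For finitely many commuting asymptotically $\phi$-nonexpansive mappings, a hybrid method with a suitable stopping rule converges strongly with no information on $\{k_n\}$. For two noncommuting asymptotically nonexpansive mappings of a Hilbert ball, or for one uniformly Lipschitz asymptotically quasi $\phi$-nonexpansive mapping, no method based on evaluations can do this, even weakly and even with randomization. For noncommuting asymptotically nonexpansive families, an eventual bound on the rate of $k_n\to1$ is both necessary and sufficient.

## 1 Introduction

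Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. Following Goebel and Kirk [5], a mapping $T:C\to C$ is called asymptotically nonexpansive if
$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2,\quad x,y\in C,\ n\ge1,$$
where $k_n\ge1$ and $k_n\to1$. We square the usual inequality to match the functional $\phi$ of Section 2.

In 2006, Kim and Xu [9] approximated a fixed point of such a mapping, on a bounded subset of a Hilbert space, by the hybrid scheme
$$\begin{aligned}
&y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\\
&C_n=\{v\in C:\|v-y_n\|^2\le\|v-x_n\|^2+(1-\alpha_n)(k_n-1)(\operatorname{diam}C)^2\},\\
&Q_n=\{v\in C:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
&x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{aligned}$$
In 2015, Anh and Hieu [2] treated uniformly Lipschitz asymptotically quasi $\phi$-nonexpansive mappings $T_1,\dots,T_N$ whose common fixed point set $F$ lies in the ball of radius $\omega$ about the origin. Their parallel version of the shrinking projection method [17] reads
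$$\begin{aligned}
&y_n^i=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nx_n),\quad i=1,\dots,N,\\
&\bar y_n=\text{a point }y_n^i\text{ farthest from }x_n,\\
&C_{n+1}=\{v\in C_n:\phi(v,\bar y_n)\le\phi(v,x_n)+(k_n-1)(\omega+\|x_n\|)^2\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{aligned}\tag{1}$$
with $C_0=C$ and $\alpha_n\to0$. It converges strongly to $\Pi_Fx_0$.

Neither scheme can be run unless $\{k_n\}$ is known, and this sequence describes the global behaviour of all powers of the mappings. *Can a common fixed point be found from values of the mappings alone, when one knows only that $k_n\to1$?*

The results that we know leave this question open. Mann-type theorems assume $\sum(k_n-1)<\infty$ (see Schu [14]). The anchored schemes of Shimizu and Takahashi [15] and Shioji and Takahashi [16] tie their coefficients to $\{k_n\}$. The Cesàro means of one asymptotically nonexpansive mapping in a Hilbert space need no such condition, but in general they converge only weakly (Hirano and Takahashi [7]). Dehghan's scheme [4] does not contain $k_n$, but it forms the convex hull of a whole set of approximate fixed points, which finitely many evaluations do not provide. For nonexpansive mappings, where the question does not arise, the computational content of the fixed point problem was classified by Neumann [13].

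We give the following answer.

- No information on $\{k_n\}$ or $\omega$ is needed for commuting asymptotically $\phi$-nonexpansive mappings, or for one asymptotically nonexpansive mapping (Theorems 1 and 2).
- If commutativity is dropped, or if one passes to the quasi class of [2], then every method without information on $\{k_n\}$ fails (Theorem 4).
- For noncommuting asymptotically nonexpansive mappings of a Hilbert ball, the information required is exactly an eventual rate for $k_n\to1$ (Theorem 3 and Corollary 1).

Section 2 fixes the notation and states the results that we quote. Section 3 presents first the methods and then the impossibility theorem.

## 2 Preliminaries

From now on $E$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J$ is then single-valued and uniformly continuous on bounded sets. The functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
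satisfies $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle. \tag{2}$$
The function $\phi(\cdot,x)$ is weakly lower semicontinuous and Lipschitz on bounded sets. Its unique minimizer over a nonempty closed convex set $K$ is denoted by $\Pi_Kx$. In a Hilbert space, $\phi(x,y)=\|x-y\|^2$ and $\Pi_K$ is the metric projection $P_K$.

**Lemma 1** [1]. *For all $x\in E$ and $v\in K$, one has $\phi(v,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(v,x)$.*

**Lemma 2** [8]. *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

**Definition 1.** Let $k_n\ge1$, $k_n\to1$, and put $k_0=1$. A mapping $T:C\to C$ with fixed point set $F(T)$ is

- i) *asymptotically $\phi$-nonexpansive* if $\phi(T^nx,T^ny)\le k_n\phi(x,y)$ for all $x,y\in C$ and all $n$;
- ii) *asymptotically quasi $\phi$-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds whenever $x\in F(T)$;
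- iii) *uniformly $L$-Lipschitz* if every power $T^n$, $n\ge1$, is $L$-Lipschitz.

In a Hilbert space, i) defines the class of Goebel and Kirk. By Lemma 2, every mapping in i) is continuous. For a finite family we use one sequence $\{k_n\}$ for all members, and we write $F=\bigcap_iF(T_i)$.

**Lemma 3** [3]. *The fixed point set of a continuous asymptotically quasi $\phi$-nonexpansive mapping is closed and convex.*

**Lemma 4** [16]. *Let $T:C\to C$ be asymptotically nonexpansive with $F(T)\neq\emptyset$. Put $A_n=\frac1{n+1}\sum_{m=0}^nT^m$ and $b_n=\frac1{n+1}\sum_{m=0}^n\sqrt{k_m}$.*

- *i) For every bounded $B\subset C$, $\ \lim_{l}\limsup_{n}\sup_{x\in B}\|A_nx-T^lA_nx\|=0$.*
- *ii) There is a sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$. If $x_0\in C$, $0<a_m\le1$, $a_m\to0$ and $(b_m-1)/a_m\to0$, then the solutions of $w_m=a_mx_0+(1-a_m)A_mw_m$, which exist for large $m$, converge strongly to $Qx_0$.*

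**Definition 2.** A *method* for $N$ self-mappings of $C$ is a sequence of rules. The $n$-th rule produces a query $q_n\in C$ and an output $x_n\in E$ from the values $T_iq_m$ ($i\le N$, $m<n$) and, possibly, a random seed $\xi$. Deterministic rules are arbitrary, and randomized rules are jointly measurable. The method *solves* a family if, with probability one, $\{x_n\}$ converges weakly to a point of $F$.

Every scheme with finitely many evaluations per iteration is a method: it repeats its current output until the next one is ready.

## 3 Main results

### 3.1 Methods that do not use the sequence $\{k_n\}$

In the first method, the slack of (1) is replaced by an arbitrary null sequence. Some cuts may then remove the solution. Means of the points computed in parallel tell us when to stop cutting.

**Theorem 1.** *Let $T_1,\dots,T_N:C\to C$ be commuting asymptotically $\phi$-nonexpansive mappings with $F\ne\emptyset$. Write $T^m=T_1^{m_1}\cdots T_N^{m_N}$ and $M_n=\{n,\dots,2n\}^N$. Fix $x_0\in C$ and any positive sequence $\epsilon_j\to0$. For each $n\ge1$, start from $z_0=x_0$, $C_0=C$ and compute, for $j=0,1,\dots$,*
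$$\begin{aligned}
&y_j^m=T^mz_j,\quad m\in M_n,\\
&\bar y_j=\text{a point }y_j^m\text{ farthest from }z_j,\qquad s_j=\tfrac1{|M_n|}\textstyle\sum_{m\in M_n}y_j^m,\\
&d_j=\min_{0\le l\le j}\{\phi(s_l,x_0)+\epsilon_l\},\\
&C_{j+1}=\{v\in C_j:\phi(v,\bar y_j)\le\phi(v,z_j)+\epsilon_j\},\\
&z_{j+1}=\Pi_{C_{j+1}}x_0 .
\end{aligned}$$
*Stop at the first $j$ such that $j=n$, or $C_{j+1}=\emptyset$, or $\phi(z_{j+1},x_0)>d_j$, and put $x_n=z_j$. Then $\{x_n\}$ converges strongly to $x^\dagger=\Pi_Fx_0$.*

The proof uses a version of the averaging argument of nonlinear ergodic theory [7, 10].

**Lemma 5.** *Under the assumptions of Theorem 1, let $\{\zeta_n\}\subset C$ be bounded. Then the means $\sigma_n=|M_n|^{-1}\sum_{m\in M_n}T^m\zeta_n$ are bounded and their weak cluster points lie in $F$. In particular, $\liminf_n\phi(\sigma_n,x_0)\ge\phi(x^\dagger,x_0)$.*

*Proof.* For a multi-index $\nu$ put $K_\nu=k_{\nu_1}\cdots k_{\nu_N}$. Since $\phi(x^\dagger,T^m\zeta_n)\le K_m\phi(x^\dagger,\zeta_n)$, the points $T^m\zeta_n$ are bounded uniformly in $m$ and $n$. Let $y\in C$ be a weak cluster point of $\{\sigma_n\}$, and let $M=\sup_{m,n}\phi(T^m\zeta_n,y)$. Commutativity gives
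$$\phi(T^{m+\nu}\zeta_n,T^\nu y)\le\phi(T^m\zeta_n,y)+(K_\nu-1)M .$$
Average over $m\in M_n$. For fixed $\nu$, replacing $m+\nu$ by $m$ changes the left average by $o(1)$ as $n\to\infty$. By (2),
$$\phi(y,T^\nu y)+2\langle\sigma_n-y,Jy-JT^\nu y\rangle\le(K_\nu-1)M+o(1).$$
Hence $\phi(y,T^\nu y)\le(K_\nu-1)M$, and $T^\nu y\to y$ as $\min_i\nu_i\to\infty$. By continuity, $T_iy=\lim T_iT^\nu y=y$. The last assertion follows from weak lower semicontinuity. ∎

*Proof of Theorem 1.* The point $x^\dagger$ exists by Lemma 3. Put $d=\phi(x^\dagger,x_0)$. Each cut is an affine inequality in $v$, so the sets $C_j$ are closed and convex. If a run reaches index $j$ and $x^\dagger\in C_j$, then Lemma 1 gives
$$\phi(x^\dagger,z_l)+\phi(z_l,x_0)\le d\quad(l\le j),\qquad\sum_{l<j}\phi(z_{l+1},z_l)\le d. \tag{3}$$
We proceed in three steps. All inner quantities depend on $n$.

*Step 1. For each fixed $j$ and all large $n$, the $n$-th run reaches index $j$ and $x^\dagger\in C_j$.*

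This is clear for $j=0$. Assume it for $j$. By (3),
$$\phi(x^\dagger,\bar y_j)\le\phi(x^\dagger,z_j)+\Big(\sup_{m\ge n}k_m^N-1\Big)d .$$
Thus, for large $n$, we have $x^\dagger\in C_{j+1}$ and therefore $\phi(z_{j+1},x_0)\le d$. For each $l\le j$ the points $z_l$ are bounded in $n$, so $\liminf_n\phi(s_l,x_0)\ge d$ by Lemma 5. Since $\epsilon_0,\dots,\epsilon_j>0$, we get $d_j\ge d$ for large $n$. Hence the run does not stop at $j$ once $n$ is large.

*Step 2. The runs contain points that converge to $x^\dagger$.*

By Step 1 there are integers $i_n\to\infty$ such that the $n$-th run reaches index $2i_n$ and $x^\dagger\in C_{2i_n}$. By (3), for large $n$ there is $l=l_n\in[i_n,2i_n)$ with $\phi(z_{l+1},z_l)\le d/i_n$. Since $z_{l+1}\in C_{l+1}$,
$$\phi(z_{l+1},\bar y_l)\le d/i_n+\epsilon_l\to0 .$$
The points $z_l,z_{l+1}$ are bounded in $n$, so Lemma 2 yields $\|s_l-z_l\|\le\|\bar y_l-z_l\|\to0$. We have $\phi(z_l,x_0)\le d$ by (3), and $\liminf_n\phi(s_l,x_0)\ge d$ by Lemma 5. Consequently,
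$$\phi(z_{l_n},x_0)\to d,\qquad\phi(s_{l_n},x_0)\to d. \tag{4}$$
Now (3) gives $\phi(x^\dagger,z_{l_n})\to0$, so $z_{l_n}\to x^\dagger$.

*Step 3. The later part of the run cannot move away.*

The output $x_n$ has index greater than $l_n$ and has passed the stopping test. Hence $x_n\in C_{l_n}$ and $\phi(x_n,x_0)\le\phi(s_{l_n},x_0)+\epsilon_{l_n}$. By Lemma 1 and (4),
$$\phi(x_n,z_{l_n})\le\phi(s_{l_n},x_0)+\epsilon_{l_n}-\phi(z_{l_n},x_0)\to0 .$$
Lemma 2 and Step 2 give $x_n\to x^\dagger$. ∎

**Remark 1.** For $N=1$ in a Hilbert space, Theorem 1 reaches the same limit as the schemes of [9, 15], without using $\{k_n\}$ or a bound on $C$ or $F$. An outer iteration costs $O(n^{N+1})$ evaluations for fixed $N$. We make no claim that this cost is optimal.

Outside Hilbert spaces, the class of Goebel and Kirk differs from that of Theorem 1. We treat it by a Halpern iteration, stopped by a comparison rule of the kind introduced by Lepskii [11] in statistics. Put
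$$\psi(s)=\sup\{\|Jx-Jy\|:\|x\|,\|y\|\le1,\ \|x-y\|\le s\},\qquad
\gamma_j=\sup_{i\ge j}\frac1{i+1}\Big(1+4\sum_{l=2}^{i+1}l\,\psi(1/l)\Big)^{1/2}.$$
Since $\psi(s)\to0$ as $s\to0$, the positive numbers $\gamma_j$ decrease to $0$. They depend only on $E$.

**Theorem 2.** *Let $T$, $A_n$ and $Q$ be as in Lemma 4, and let $x_0\in C$. For each $n\ge1$ put $\rho_n=\|x_0-A_nx_0\|$ and*
$$z_0=x_0,\qquad z_{j+1}=\frac{x_0+(j+1)A_nz_j}{j+2},\quad 0\le j<n .$$
*Let $x_n=z_j$ for the largest $j\le n$ such that*
$$\|z_j-z_l\|\le(4\rho_n+1)\gamma_l\quad\text{for all }l\le j. \tag{5}$$
*Then $\{x_n\}$ converges strongly to $p=Qx_0$.*

*Proof.* We may assume that $D=\|x_0-p\|>0$. The mapping $A_n$ fixes $p$ and is $b_n$-Lipschitz, and $b_n\to1$.

*Step 1. If $\{\zeta_n\}\subset C$ is bounded, then $\limsup_n\langle x_0-p,J(A_n\zeta_n-p)\rangle\le0$.*

This is the standard argument for anchored iterations. Put $y_n=A_n\zeta_n$. For every $l$,
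$$\|Ty_n-y_n\|\le\sqrt{k_1}\,\|y_n-T^ly_n\|+\|T^{l+1}y_n-y_n\|.$$
By Lemma 4 i), $\|Ty_n-y_n\|\to0$, and so $\|A_my_n-y_n\|\to0$ for each $m$. Take $a_m$ and $w_m$ as in Lemma 4 ii). From $a_m(x_0-w_m)=(1-a_m)(w_m-A_mw_m)$ we obtain
$$a_m\langle x_0-w_m,J(y_n-w_m)\rangle\le(b_m-1)\|y_n-w_m\|^2+\|y_n-A_my_n\|\,\|y_n-w_m\| .$$
Divide by $a_m$, let $n\to\infty$, and then let $m\to\infty$. The claim follows because $w_m\to p$ and $J$ is uniformly continuous on bounded sets.

*Step 2. For fixed $j$, $\ \delta_j:=\limsup_n\|z_j-p\|\le\gamma_jD$.*

By induction, $\delta_j\le D$. Let $\alpha=1/(j+2)$. The subdifferential inequality for $\|\cdot\|^2$ gives
$$\|z_{j+1}-p\|^2\le(1-\alpha)^2\|A_nz_j-p\|^2+2\alpha\langle x_0-p,J(z_{j+1}-p)\rangle .$$
The vectors $z_{j+1}-p$ and $(1-\alpha)(A_nz_j-p)$ are at distance $\alpha D$, and have norm at most $2D$ for large $n$. Their images under $J$ therefore differ by at most $2D\psi(\alpha)$. Step 1 yields
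$$\delta_{j+1}^2\le(1-\alpha)^2\delta_j^2+4\alpha\psi(\alpha)D^2.$$
Multiplying by $(j+2)^2$ and summing proves the claim.

*Step 3. Conclusion.*

Step 1 with $\zeta_n=x_0$ gives $\|A_nx_0-p\|^2\le\rho_n\|A_nx_0-p\|+o(1)$. Hence $D\le2\rho_n+o(1)$. For fixed $l\le j$, Step 2 gives $\limsup_n\|z_j-z_l\|\le2D\gamma_l$. Thus each fixed $j$ satisfies (5) for all large $n$, and the selected index tends to infinity. For every $l$ we then have
$$\limsup_n\|x_n-p\|\le\big(4\sup_n\rho_n+1+D\big)\gamma_l .$$
The sequence $\{\rho_n\}$ is bounded and $\gamma_l\to0$, so $x_n\to p$. ∎

Without commutativity, an eventual bound on $k_n$ is enough. The index from which the bound holds need not be known.

**Theorem 3.** *Let $r_n>0$ and $r_n\to0$. Let $T_1,\dots,T_N:C\to C$ be asymptotically $\phi$-nonexpansive, with $F\ne\emptyset$ and $k_n\le1+r_n$ for all large $n$. For each $n\ge1$ put $\epsilon_n=\sup_{m\ge n}\sqrt{r_m}$, $z_0=x_0\in C$, $C_0=C$, and compute for $0\le j<n$*
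$$\begin{aligned}
&\bar y_j=\text{a point farthest from }z_j\text{ among }T_i^mz_j\quad(1\le i\le N,\ n\le m\le2n),\\
&C_{j+1}=\{v\in C_j:\phi(v,\bar y_j)\le\phi(v,z_j)+\epsilon_n\},\qquad z_{j+1}=\Pi_{C_{j+1}}x_0 .
\end{aligned}$$
*Let $x_n=z_l$, where $l<n$ minimizes $\phi(z_{l+1},z_l)$. If some $C_j$ is empty, let $x_n=x_0$. Then $\{x_n\}$ converges strongly to $x^\dagger=\Pi_Fx_0$.*

*Proof.* Put $d=\phi(x^\dagger,x_0)$. For large $n$ and all $m\ge n$ we have $(k_m-1)d\le\epsilon_n^2d\le\epsilon_n$. Induction with (3) then shows that $x^\dagger\in C_j$ for all $j\le n$. Hence $\phi(z_{l+1},z_l)\le d/n$, and $\|\bar y_l-x_n\|\to0$ as in Step 2 of Theorem 1. Lemma 5, applied to each $T_i$ separately, shows that the weak cluster points of $\{x_n\}$ lie in $F$. Thus $\liminf_n\phi(x_n,x_0)\ge d$, and (3) gives $\phi(x^\dagger,x_n)\to0$. Lemma 2 finishes the proof. ∎

### 3.2 Families for which a rate is indispensable

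We now show that Theorem 1 extends neither to noncommuting mappings nor to the quasi class, whatever method is used.

**Theorem 4.** *Let $C$ be a closed ball about the origin in a separable infinite-dimensional Hilbert space $H$. There are a linear orthogonal projection $P$ and a constant $L$ with the following property. For every method for $N\in\{1,2\}$ self-mappings of $C$ there is a positive sequence $r_n\to0$ such that, whenever $\{k_n\}$ is nonincreasing, $k_n\to1$, and $k_n>1+r_n$ for infinitely many $n$:*

- *i) if $N=2$, the method fails to solve some pair $(P,T)$ with $F\neq\emptyset$, where $T$ is asymptotically nonexpansive with the sequence $\{k_n\}$;*
- *ii) if $N=1$, the method fails to solve some uniformly $L$-Lipschitz mapping that is asymptotically quasi $\phi$-nonexpansive with the sequence $\{k_n\}$.*

The proof is a resisting oracle argument in the sense of Nemirovsky and Yudin [12]. A "lock" forces one coordinate of every solution to equal $0$ or $1$. After the method has found this value, the lock is released by a slow motion that changes none of the earlier answers. A new lock then forces the other value. We need four lemmas. The first provides a fixed point that a method cannot hit exactly.

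**Lemma 6.** *For $\tau\in[0,1]$ there are increasing $\frac14$-Lipschitz mappings $g_\tau:[0,1]\to[0,1]$ with $g_\tau(\tau)=\tau$ such that, for $t\ne\tau$:*

- *i) $g_\tau(t)\in\mathbb Q+\mathbb Qt$;*
- *ii) if $\tau$ is irrational, then $g_{\tau'}(t)=g_\tau(t)$ for all $\tau'$ near $\tau$.*

*Proof.* For $i\ge0$ let $t_i^-=10^{-i}(\lfloor10^i\tau\rfloor-1)$ and $t_i^+=10^{-i}(\lfloor10^i\tau\rfloor+2)$. Then $10^{-i}\le|t_i^\pm-\tau|\le2\cdot10^{-i}$. So $t_i^-\uparrow\tau$, $t_i^+\downarrow\tau$, $[0,1]\subset[t_0^-,t_0^+]$, and
$$0.8\cdot10^{-i}\le|t_{i+1}^\pm-t_i^\pm|\le1.9\cdot10^{-i}.$$
Put $g_\tau(\tau)=\tau$ and $g_\tau(t_i^\pm)=t_{i+1}^\pm$, and interpolate linearly. The slopes lie in $(0,\frac14)$, so $[0,1]$ is invariant. Each affine piece has rational coefficients and is determined by three of the integers $\lfloor10^i\tau\rfloor$. These integers are locally constant at irrational $\tau$. ∎

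By scaling, we may assume that $C$ has radius $2$ and that $H=\mathbb R\times\ell_2(\ell_2)\times\mathbb R\times\ell_2$. Points are written $x=(t,w,u,v)$, where $w=(w_j)_{j\ge1}$ and $w_j\in\ell_2$. Let $\{e_l\}$ be the standard basis of $\ell_2$, and put
$$\eta_j=2^{-j},\qquad\kappa_j=2^{-j}/20,\qquad\theta_j=\kappa_j\eta_j^2/24,\qquad W=\{w:\|w_j\|\le\eta_j\text{ for all }j\}.$$

A *parameter* is a pair $\pi=(\tau,\lambda)\in[0,1]\times\Lambda^{\mathbb N}$, where
$$\Lambda=\{*\}\cup\big(\{0,1\}\times(\mathbb N\cup\{\infty\})\big).$$
In $\Lambda$ we let $(a,l)\to(a,\infty)$ as $l\to\infty$, and all points other than $(0,\infty)$ and $(1,\infty)$ are isolated. The parameters carry the product topology, which is metrizable. An index $j$ is

- *absent* if $\lambda_j=*$, in which case we put $a_j=0$;
- *locked* if $\lambda_j=(a_j,\infty)$;
- *released* if $\lambda_j=(a_j,l_j)$ with $l_j<\infty$.

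We call $\pi$ *admissible* if at most one index is locked.

Let $h(t)=|t-g_\tau(t)|$. This function is $1$-Lipschitz, vanishes only at $\tau$, and satisfies $h(g_\tau(t))\le h(t)/4$. For released $j$ define
$$c_j=\eta_je_{l_j},\qquad\sigma_j(t)=\kappa_j\Big(\frac1{j+l_j}-h(t)\Big)_+,\qquad f_j(w)=\min\Big\{\theta_j,\ \kappa_j\Big(\|w_j-c_j\|-\frac{\eta_j}2\Big)_+\Big\}.$$
Let $w_j^+$ be obtained by moving $w_j$ towards $c_j$ through the distance $\min\{\sigma_j(t),\|w_j-c_j\|\}$. For all other $j$ put $w_j^+=w_j$, with $f_j\equiv\theta_j$ if $j$ is locked and $f_j\equiv0$ if $j$ is absent.

Write $(t^{(n)},w^{(n)})$ for the iterates of the self-mapping $(t,w)\mapsto(g_\tau(t),w^+)$ of $[0,1]\times W$. The symbol $\Delta$ denotes the difference of a quantity at two starting points. We record three properties.

**(a)** The quantities $h(t^{(n)})$, $f_j(w^{(n)})$ and, for released $j$, $\|w_j^{(n)}-c_j\|$ are nonincreasing in $n$.

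**(b)** We have $|\Delta t^{(n)}|\le4^{-n}|\Delta t|$ and $\|\Delta w_j^{(n)}\|\le\|\Delta w_j\|+2\kappa_j|\Delta t|$. Indeed, for released $j$, $w_j^+-c_j=(I-P_B)(w_j-c_j)$, where $B$ is the ball of radius $\sigma_j(t)$ about $0$. This expression is nonexpansive in $w_j$ and in the radius, so one step adds at most $\kappa_j|\Delta t^{(m)}|$ to $\|\Delta w_j^{(m)}\|$.

**(c)** There are integers $n(j,l)$, depending only on $j$ and $l$, such that $w_j^{(n)}=c_j$ for released $j$ and $n\ge n(j,l_j)$. Indeed, $h(t^{(n)})\le4^{-n}$, so $\sigma_j(t^{(n)})\ge\kappa_j/(2j+2l_j)$ once $4^n\ge2(j+l_j)$, while $\|w_j-c_j\|\le2\eta_j$.

With $\sup\emptyset=0$, put
$$k_n^\pi=1+\sup\{2\kappa_j:\ j\text{ released},\ n(j,l_j)>n\}.$$
Each index eventually leaves this supremum, so $k_n^\pi\to1$.

For assertion i), let $P$ be the orthogonal projection onto $\{x:v_j=\theta_ju\text{ for all }j\}$. On the set $D_1=[0,1]\times W\times[0,1]\times\prod_j[0,\theta_j]$ define $U_\pi x=(g_\tau(t),w^+,u,v^+)$, where
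$$\beta_j(t,w)=(f_j(w)-\kappa_jh(t))_+,\qquad
v_j^+=\begin{cases}\min\{v_j,\theta_j-\beta_j(t,w)\},&a_j=0,\\ \max\{v_j,\beta_j(t,w)\},&a_j=1.\end{cases}$$

**Lemma 7.** *The mapping $U_\pi:D_1\to D_1$ is asymptotically nonexpansive with the sequence $\{k_n^\pi\}$. If $\pi$ is admissible, then $F(P)\cap F(U_\pi)\ne\emptyset$. If $j$ is locked, every point of this set has $u=a_j$.*

*Proof.* The set $D_1$ is invariant because $0\le\beta_j\le\theta_j$. The coordinate $v_j^{(n)}$ of $U_\pi^nx$ is given by the formula for $v_j^+$, with $\beta_j$ replaced by $\beta_{j,n}=\max_{0\le m<n}\beta_j(t^{(m)},w^{(m)})$. Let $\chi_j=1$ for released $j$, and $\chi_j=0$ otherwise. By (b), $|\Delta\beta_{j,n}|\le\kappa_j(\chi_j\|\Delta w_j\|+2|\Delta t|)$. Therefore
$$|\Delta v_j^{(n)}|^2\le\max\{|\Delta v_j|,|\Delta\beta_{j,n}|\}^2\le|\Delta v_j|^2+2\kappa_j^2\chi_j\|\Delta w_j\|^2+8\kappa_j^2|\Delta t|^2 .$$
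For released $j$, (b) also gives
$$\|\Delta w_j^{(n)}\|^2\le(1+\kappa_j)\|\Delta w_j\|^2+4(\kappa_j+\kappa_j^2)|\Delta t|^2,$$
and the left side vanishes if $n\ge n(j,l_j)$. The other $w_j$ and $u$ do not move.

Add these estimates, for $n\ge1$. The coefficient of $|\Delta t|^2$ is at most $\frac1{16}+\sum_j(4\kappa_j+12\kappa_j^2)<1$. The coefficient of $\|\Delta w_j\|^2$ is at most $1+2\kappa_j$ if $j$ is released and $n<n(j,l_j)$, and at most $1$ otherwise. Hence $\|\Delta U_\pi^nx\|^2\le k_n^\pi\|\Delta x\|^2$.

A point of $D_1$ is fixed by $U_\pi$ exactly when $t=\tau$, $w_j=c_j$ for released $j$, and $v_j=\theta_ja_j$ for locked $j$. Intersecting with the conditions $v_j=\theta_ju$ proves the remaining assertions. ∎

For assertion ii) we use a variant of the classical fixed point free shifts of the Hilbert ball (see [6]). Let $S$ be the right shift on $\ell_2$. For $v\in\ell_2$ and $R\ge0$ put
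$$z=(R-\|v\|)_+e_1+Sv,\qquad M=\max\{R,\|v\|\},\qquad\Phi(v,R)=Mz/\|z\|,$$
with $\Phi(0,0)=0$. Since $M\le\sqrt2\|z\|$, we have $\|\Delta\Phi\|\le|\Delta M|+2\sqrt2\|\Delta z\|$, so $\Phi$ is Lipschitz. Moreover, $\|\Phi(v,R)\|=M$, and $\Phi(v,R)=Sv$ when $\|v\|\ge R$. It follows that $\Phi(v,R)=v$ only if $v=0$ and $R=0$.

Let $f^a(w)=\sup\{f_j(w):a_j=a\}$ for $a=0,1$. On $D_2=[0,1]\times W\times[0,1]\times\{v:\|v\|\le1\}$ define
$$\begin{aligned}
&R_0=\max\{\|v\|,h(t)/2\},\\
&u^+=u-\big(f^0(w)u-R_0\big)_++\big(f^1(w)(1-u)-R_0\big)_+,\\
&R=\max\{h(t)/2,\ f^0(w)u^+,\ f^1(w)(1-u^+)\},\\
&V_\pi x=(g_\tau(t),w^+,u^+,v^+),\qquad v^+=\Phi(v,R).
\end{aligned}$$

**Lemma 8.** *The mappings $V_\pi:D_2\to D_2$ are uniformly $L$-Lipschitz with an absolute constant $L$. If $\pi$ is admissible, then $V_\pi$ is asymptotically quasi $\phi$-nonexpansive with the sequence $\{k_n^\pi\}$. If $j$ is locked, every fixed point has $u=a_j$.*

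*Proof.* The functions $f^0,f^1$ are $1$-Lipschitz with values in $[0,1]$. Hence $D_2$ is invariant, and $u^+,v^+$ are Lipschitz functions of $x$ with absolute constants. Since $\|v^+\|\ge R$, property (a) shows inductively that every later step leaves the third coordinate unchanged and shifts the fourth. Thus
$$V_\pi^nx=(t^{(n)},w^{(n)},u^+,S^{n-1}v^+),\qquad n\ge1. \tag{6}$$
Together with (b), this gives the constant $L$.

The fixed points are exactly the points with $t=\tau$, $v=0$, $w_j=c_j$ for released $j$, and $u=a_j$ for locked $j$. They exist when $\pi$ is admissible. In that case let $p$ be one of them, with third coordinate $\bar u$. Put
$$d=|u-\bar u|,\qquad\mu=\sup\{f_j(w):j\text{ released}\}.$$
Let $\delta=(\theta_id-R_0)_+$ if $i$ is the locked index, and $\delta=0$ if there is none. We claim that
$$|u^+-\bar u|\le d-\delta+\mu,\qquad\|v^+\|\le R_0+\delta+\mu. \tag{7}$$
Note that $\|v^+\|=\max\{R_0,f^0u^+,f^1(1-u^+)\}$. If no index is locked, then $f^0,f^1\le\mu$ and (7) is immediate. If $i$ is locked and $a_i=0$, then $d=u$, $f^1\le\mu$ and $\theta_i\le f^0\le\max\{\theta_i,\mu\}$. Hence $0\le u^+\le d-\delta+\mu$ and $f^0u^+\le\theta_id+\mu\le R_0+\delta+\mu$, which gives (7). The case $a_i=1$ is symmetric.

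If $\delta>0$, then $R_0+\delta=\theta_id\le d$. So in all cases $(d-\delta)^2+(R_0+\delta)^2\le d^2+R_0^2$. As $d,R_0,\mu\le1$, (7) implies
$$|u^+-\bar u|^2+\|v^+\|^2\le d^2+R_0^2+6\mu\le d^2+\|v\|^2+\tfrac14|t-\tau|^2+6\mu .$$
For released $j$, $f_j(w)$ is at most $\theta_j$ and vanishes unless $\|w_j-c_j\|>\eta_j/2$. By the choice of $\theta_j$,
$$6\mu\le\sum_{j\text{ released}}\kappa_j\|w_j-c_j\|^2 .$$
Insert these estimates in (6), and use (a), (c) and $|t^{(n)}-\tau|\le|t-\tau|/4$. The result is $\|V_\pi^nx-p\|^2\le k_n^\pi\|x-p\|^2$. ∎

Both $D_1$ and $D_2$ are closed convex subsets of $C$. Let $\mathcal T_\pi$ be the pair $(P,U_\pi P_{D_1})$ in case i), and the mapping $V_\pi P_{D_2}$ in case ii). These are self-mappings of $C$. Since $(U_\pi P_{D_1})^n=U_\pi^nP_{D_1}$, and likewise for $V_\pi$, the fixed points and constants of Lemmas 7 and 8 are unchanged. We say that a query *hits* $\tau$ if its projection onto the relevant set $D_i$ has first coordinate $\tau$.

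**Lemma 9.**

- *i) If $\tau$ is irrational and $q$ does not hit $\tau$, then $\mathcal T_{\pi'}q=\mathcal T_\pi q$ for all $\pi'$ near $\pi=(\tau,\lambda)$.*
- *ii) Fix a method and $\lambda$. For almost every $\tau$, with probability one, no query made on $\mathcal T_{(\tau,\lambda)}$ hits $\tau$.*

*Proof.* i) Let $(t,w,u,v)$ be the projected query. By Lemma 6, $g_{\tau'}(t)$ is constant for $\tau'$ near $\tau$, and hence so is $h=h(t)>0$. Choose $j_0$ such that $1/j\le h$ and $\theta_j\le\kappa_jh$ for $j>j_0$. For such $j$, whatever $\lambda_j'$ is, we have $w_j^+=w_j$, $\beta_j=0$ and $f_j(w)\le h/2$. These indices therefore have no effect on the value of $U_{\pi'}$ or $V_{\pi'}$.

If $j\le j_0$ is not locked, then $\lambda'_j=\lambda_j$ near $\pi$. If it is locked, the only other nearby values are $(a_j,l)$ with $l$ large. For these, $\sigma_j(t)=0$. Also $\|w_j-\eta_je_l\|^2\to\|w_j\|^2+\eta_j^2$, so $f_j(w)=\theta_j$ for large $l$. These are the same data as for a locked index.

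ii) Fix the seed. The answer to a query depends on $\tau$ only through $g_\tau(t)$. By Lemma 6 i), a query has only countably many possible answers as long as it does not hit $\tau$. By induction, only countably many points can occur as $q_n$ when no earlier query has hit $\tau$. A first hit can therefore occur for only countably many $\tau$. For a randomized method, the queries are jointly measurable in $(\xi,\tau)$, and Fubini's theorem completes the proof. ∎

*Proof of Theorem 4.* Fix the method, and write $u(x)$ for the third coordinate of $x$. A *box of height* $j_*\ge0$ is a set of parameters
$$\mathcal B=I\times\{\lambda:\lambda_j=\lambda_j^0\text{ for }j\le j_*\},$$
where $I\subset[0,1]$ is a nondegenerate closed interval and none of the prescribed indices is locked. We argue in three steps.

*Step 1. Refining a box.*

Let $j>j_*$ and $a\in\{0,1\}$. Extend $\lambda^0$ by putting $\lambda_j=(a,\infty)$ and making all remaining indices absent. Choose an irrational $\tau$ in the interior of $I$ for which the conclusion of Lemma 9 ii) holds. We call the admissible parameter $\pi=(\tau,\lambda)$ the *test parameter* of $(\mathcal B,j,a)$.

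Suppose that the method solves $\mathcal T_\pi$. By Lemma 7 or 8, $u(x_m)\to a$ almost surely. So for some $m\ge j$,
$$\Pr\{|u(x_m)-a|<\tfrac14\}>1-2^{-j}. \tag{8}$$
For almost every seed, Lemma 9 i) applies to $q_0,\dots,q_{m-1}$. Hence $x_m$ is unchanged when $\pi$ is replaced by a sufficiently close parameter. By dominated convergence, the probability in (8) is continuous at $\pi$. Thus (8) holds, with the same $m$, on a neighbourhood of $\pi$.

This neighbourhood contains a box $\mathcal B[j,a]\subset\mathcal B$ of height at least $j$, whose prescribed coordinates are those of $\lambda$, except that $(a,\infty)$ is replaced by some $(a,l)$ with $l$ finite. We fix all these choices once and for all. If the method does not solve $\mathcal T_\pi$, then $\mathcal B[j,a]$ is left undefined.

*Step 2. Definition of $\{r_n\}$.*

Let $\mathcal B_0$ be the whole parameter space, and consider all the boxes $\mathcal B_0[j_1,a^1]\cdots[j_s,a^s]$ that are defined. Since $j_1<\dots<j_s$, only finitely many of them have a given last index $j_s=j$. Therefore only finitely many values $l$ are ever assigned to the index $j$. Choose integers $n_1<n_2<\cdots$ with $n_j\ge n(j,l)$ for all these $l$. Put
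$$r_n=2\kappa_j\quad\text{for }n_j\le n<n_{j+1},$$
and $r_n=1$ for $n<n_1$. Then $r_n\to0$.

*Step 3. Failure of the method.*

Let $\{k_n\}$ be as in the theorem. By monotonicity, the set $G=\{j:k_{n_j}\ge1+2\kappa_j\}$ is infinite. Call an admissible $\pi$ *good* if each released index $j$ lies in $G$ and satisfies $n(j,l_j)\le n_j$. For such an index and $n<n(j,l_j)$ we have $k_n\ge k_{n_j}\ge1+2\kappa_j$. Hence a good $\pi$ satisfies $k_n^\pi\le k_n$ for all $n$, and $\mathcal T_\pi$ is of the kind described in the theorem.

Assume that the method solves $\mathcal T_\pi$ for every good $\pi$. Define recursively
$$\mathcal B_s=\mathcal B_{s-1}[j_s,\ s\bmod2],$$
where $j_s\in G$ exceeds the height of $\mathcal B_{s-1}$. Every test parameter met here is good, so all these boxes are defined. They are nested and compact, and their heights tend to infinity. Their intersection therefore contains a parameter $\pi$ for which the indices $j_s$ are released and all others are absent. This $\pi$ is good.

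Run the method on $\mathcal T_\pi$. By (8) and the Borel–Cantelli lemma, there are $m_s\to\infty$ such that, almost surely,
$$|u(x_{m_s})-(s\bmod2)|<\tfrac14\quad\text{for all large }s.$$
So, almost surely, $\{x_n\}$ does not converge weakly. This contradicts the assumption. ∎

Theorems 3 and 4 together identify the information that a noncommuting family requires.

**Corollary 1.** *Let $C$ be as in Theorem 4, let $x_0\in C$ and $N\ge2$, and let $\mathcal K$ be any set of nonincreasing sequences tending to $1$. Consider all families of $N$ asymptotically nonexpansive self-mappings of $C$ with $F\ne\emptyset$ and with a sequence from $\mathcal K$. The following are equivalent:*

- *i) some method, possibly randomized, solves all these families;*
- *ii) some deterministic method converges strongly to $P_Fx_0$ for all these families;*
- *iii) there is a positive sequence $r_n\to0$ such that every $\{k_n\}\in\mathcal K$ satisfies $k_n\le1+r_n$ for all large $n$.*

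*Proof.* Theorem 3 shows that iii) implies ii), and ii) clearly implies i). To pass from i) to iii), take $T_3,\dots,T_N$ equal to the identity and apply Theorem 4 i). ∎

**Remark 2.** Every family used in Theorem 4 satisfies the hypotheses of [2, Theorem 1], with a bound $\omega$ and a uniform Lipschitz constant known in advance. Method (1) therefore solves it once $\{k_n\}$ is supplied, and Theorem 4 shows that the dependence of (1) on $\{k_n\}$ cannot be removed. Knowing that $\sup_nk_n\le1+\varepsilon$ does not help, as the choice $k_n=1+\min\{\varepsilon,2\sup_{m\ge n}r_m\}$ shows.

**Remark 3.** Explicit Mann, Ishikawa and Halpern schemes with prescribed coefficients are methods in the sense of Definition 2. By Theorem 4 i), no convergence theorem for such a scheme and two asymptotically nonexpansive mappings can hold under the sole condition $k_n\to1$.

**Remark 4.** Infinite dimension is essential in Theorem 4. Suppose that $\dim E<\infty$ and that the $T_i$ are Lipschitz and asymptotically quasi $\phi$-nonexpansive, with $F\neq\emptyset$. In a finite $n^{-2}$-net of $\{z\in C:\|z-x_0\|\le n\}$, let $x_n$ minimize $\phi(\cdot,x_0)$ among the points with $\max_i\|z-T_iz\|\le1/n$. For large $n$ the net point closest to $\Pi_Fx_0$ qualifies, and all cluster points of $\{x_n\}$ lie in $F$. Hence $x_n\to\Pi_Fx_0$.
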